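# A COMPARISON PRINCIPLE FOR THE PENALTY PARAMETER OF THE STOCHASTIC AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the penalty parameter affects the stochastic augmented Lagrangian method, which takes each step on a new random model of a convex program. Consider two runs that use the same convex models, start from the zero multiplier and solve their subproblems exactly. We prove that the run with the larger penalty accumulates at least as large a model objective value. This holds for every horizon and every realization, however inaccurate the models are. The accumulated dual values are ordered in the same way from any common initial multiplier.

For bounded stationary ergodic models with a Slater point in the mean, the average objective value converges almost surely to a continuous nondecreasing function of the penalty. This function starts at the value of a wait-and-see relaxation and, if the models are feasible, ends at the expected optimal value of one model. For unbiased models, raising the penalty therefore never increases the bias of this value when only the objective is noisy, and never decreases it when only the right-hand sides are noisy. Finally, among multiplier methods generated by a $C^3$ penalty function with positive definite Hessian, and with at least two constraints, only the quadratic ones obey the principle.

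*Mathematics subject classification:* 90C15, 90C25, 49N15.
*Key words:* Stochastic convex optimization, Augmented Lagrangian method, Penalty parameter, Comparison principle.

## 1. Introduction

We study the stochastic convex program

$$
\min_{x\in X_0}\ f(x)=\mathbb E[F(x,\xi)]\quad\text{s.t.}\quad g_i(x)=\mathbb E[G_i(x,\xi)]\le0,\quad i=1,\dots,p. \tag{1.1}
$$

The set $X_0\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ and the components of $G=(g_1,\dots,g_p)$ are convex and continuous. The optimal value is denoted by $f^*$. Wang and Zhang [17] proposed to replace (1.1), at iteration $k$, by a random model

$$
\min_{x\in X_0}\ f^k(x)\quad\text{s.t.}\quad G^k(x)\le0, \tag{1.2}
$$

such as a sample average, and to take one step of the method of multipliers on it. With

$$
\mathcal L_r^k(x,\lambda)=f^k(x)+\frac1{2r}\Big(\|[\lambda+rG^k(x)]_+\|^2-\|\lambda\|^2\Big),
$$

their method reads as follows, with the stopping test omitted.

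> **Algorithm 1.1: SALM.** Choose $r>0$ and $\lambda^0\in\mathbb R^p_+$. For $k=0,1,\dots$, draw $(f^k,G^k)$ and set
> $$x^{k+1}\in\operatorname*{argmin}_{x\in X_0}\mathcal L_r^k(x,\lambda^k),\qquad \lambda^{k+1}=[\lambda^k+rG^k(x^{k+1})]_+ .$$

The experiments in [17, Section 5.3] keep the sample size fixed and vary $r$. They report that a larger $r$ gives faster progress but lower final accuracy, and attribute the latter to machine precision. This suggests a question. *Is there an exact relation between two runs that see the same models and differ only in $r$?*

For a single step the answer is classical. The objective increases along the path of a penalty method [6], and the augmented dual function increases with $r$ [14]. From the second step on, the two runs have different multipliers and these arguments no longer apply. The results we know for many steps are estimates or asymptotic statements.

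- For a fixed problem, upper bounds on the dual gap improve with $r$ [7, 10]. Such bounds do not order two runs.
- For random proximal or gradient iterations with a constant step, one has convergence in law [8] and descriptions of the stationary regime for small steps [2, 4].
- For the explicit multiplier update used in network control, the long-run cost is within $O(r)$ of the cost of the best stationary policy [13].
- Liu et al. [9] recently showed that sampling the constraints can shift the equilibria of augmented primal-dual dynamics.

The closest multistep comparison known to us is the monotonicity of the cumulative mix loss of exponential weights in the learning rate [3]. That loss has a closed form, which is not available here.

We show that an exact relation exists. The comparison assumes the following:

- The functions $f^k$ and the components of $G^k$ are convex and continuous, and the subproblems are solved exactly.
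- Both runs use the same realization of the models. This covers sampling rules that do not depend on the iterates, such as a fixed sample size.

It does not require accurate, unbiased, independent or feasible models, a constraint qualification, or bounded multipliers. Our contributions are these:

- For every $K$, the sum $\sum_{k<K}f^k(x^{k+1})$ is nondecreasing in $r$ when $\lambda^0=0$, with a sharp remainder term. The sums of the dual values and of the augmented dual values are nondecreasing for every $\lambda^0$ (Theorem 3.1 and Corollary 3.1).
- For bounded stationary ergodic models with a Slater point in the mean, the average objective value has an almost sure limit $v(r)$ that is continuous and nondecreasing. We identify its limit as $r\downarrow0$ and, for feasible models, as $r\to\infty$ (Theorem 4.1). This determines the direction in which $r$ moves the bias (Corollary 4.1).
- For $p\ge2$, every nonquadratic $C^3$ penalty function with positive definite Hessian violates the principle on an i.i.d. sequence of two linear programs (Theorem 5.1).

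These statements concern sums of model values, which are values of $f$ itself when the objective is exact. The convergence theorems of [17] are not used.

Section 2 collects the facts needed about one step, and Section 3 proves the comparison principle. Section 4 treats stationary noise, biased or unbiased. Section 5 shows where the principle fails, and Section 6 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean and $\mathbf 1$ is the vector of ones. Inequalities, maxima and $[\cdot]_+$ act on vectors componentwise. A subscript $r$ or $s$ on an iterate indicates the penalty parameter of the run. We write a.s. for almost surely.

## 2. The Dual Problem of the Random Model

This section recalls the dual interpretation of one step [1, 14, 15] in the form used later. Define

$$
\phi_0^k(\lambda)=\min_{x\in X_0}\{f^k(x)+\langle\lambda,G^k(x)\rangle\}\quad(\lambda\ge0),\qquad
\phi_r^k(\lambda)=\min_{x\in X_0}\mathcal L_r^k(x,\lambda),
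$$

and let $\phi_0$ be the dual function of (1.1). The residual of step $k$ is

$$
\Delta^k=\frac{\lambda^{k+1}-\lambda^k}{r}=\max\Big\{-\frac{\lambda^k}{r},\,G^k(x^{k+1})\Big\}.
$$

Let $C^k$ be the convex set $\{(x,d):x\in X_0,\ d\ge G^k(x)\}$.

**Proposition 2.1.** *The quantities $\Delta^k$ and $f^k(x^{k+1})$ do not depend on the choice of the minimizer. Moreover, $(x^{k+1},\Delta^k)\in C^k$, and for every $(x,d)\in C^k$,*

$$
\phi_r^k(\lambda^k)=f^k(x^{k+1})+\langle\lambda^k,\Delta^k\rangle+\frac r2\|\Delta^k\|^2
\le f^k(x)+\langle\lambda^k,d\rangle+\frac r2\|d\|^2, \tag{2.1}
$$

$$
\phi_0^k(\lambda^{k+1})=f^k(x^{k+1})+\langle\lambda^{k+1},\Delta^k\rangle\le f^k(x)+\langle\lambda^{k+1},d\rangle. \tag{2.2}
$$

*Proof.* For fixed $x$, the right side of (2.1) is minimized over $d\ge G^k(x)$ at $d=\max\{-\lambda^k/r,G^k(x)\}$, with value $\mathcal L_r^k(x,\lambda^k)$. This proves (2.1). Strict convexity in $d$ makes $\Delta^k$ unique, and (2.1) then determines $f^k(x^{k+1})$.

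Apply (2.1) at $(1-t)(x^{k+1},\Delta^k)+t(x,d)$, use the convexity of $f^k$, and let $t\downarrow0$. Since $\lambda^k+r\Delta^k=\lambda^{k+1}$, this gives the inequality in (2.2). As $\lambda^{k+1}\ge0$, the minimum of its right side over $C^k$ is $\phi_0^k(\lambda^{k+1})$. □

**Proposition 2.2.** *Consider two runs on the same models, with arbitrary penalties and initial multipliers, and mark the second by a tilde. Then*

$$
\langle\tilde\lambda^{k+1},\tilde\Delta^k-\Delta^k\rangle\le f^k(x^{k+1})-f^k(\tilde x^{k+1})\le\langle\lambda^{k+1},\tilde\Delta^k-\Delta^k\rangle. \tag{2.3}
$$

*If both penalties equal $r$, then*

$$
\|\lambda^{k+1}-\tilde\lambda^{k+1}\|^2+r^2\|\Delta^k-\tilde\Delta^k\|^2\le\|\lambda^k-\tilde\lambda^k\|^2. \tag{2.4}
$$

*Proof.* Apply (2.2) for each run at the pair produced by the other to obtain (2.3). It follows that $\langle\lambda^{k+1}-\tilde\lambda^{k+1},\Delta^k-\tilde\Delta^k\rangle\le0$. Expanding the squared norm of $\lambda^k-\tilde\lambda^k=\lambda^{k+1}-\tilde\lambda^{k+1}-r(\Delta^k-\tilde\Delta^k)$ gives (2.4). □

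## 3. Comparison Analysis

Fix a realization of the models and an initial multiplier $\lambda^0$. Let

$$
W_r^k=\sum_{j<k}\Delta_r^j,\qquad\text{so that}\qquad\lambda_r^k=\lambda^0+rW_r^k,
$$

and put

$$
V_K(r)=\sum_{k<K}f^k(x_r^{k+1}),\qquad A_K(r)=V_K(r)+\langle\lambda^0,W_r^K\rangle .
$$

Thus $A_K=V_K$ when $\lambda^0=0$.

The exchange inequalities (2.3) are classical. The new step is to weight them by the reciprocals of the two penalties, so that they telescope in the accumulated residuals.

**Theorem 3.1.** *For every sequence of convex models, every $K\ge1$ and all $0<s<r$,*

$$
A_K(r)-A_K(s)\ \ge\ \frac{rs}{2(r-s)}\Big(\|W_r^K-W_s^K\|^2+\sum_{k<K}\|\Delta_r^k-\Delta_s^k\|^2\Big). \tag{3.1}
$$

*In particular, $V_K$ is nondecreasing in $r$ when $\lambda^0=0$.*

*Proof.* Set $\delta^k=W_s^k-W_r^k$. Then $\delta^0=0$ and $\delta^{k+1}-\delta^k=\Delta_s^k-\Delta_r^k$. The left side of (3.1) is $\sum_{k<K}D_k$, where

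$$
D_k=f^k(x_r^{k+1})-f^k(x_s^{k+1})-\langle\lambda^0,\delta^{k+1}-\delta^k\rangle .
$$

By (2.3),

$$
s\langle W_s^{k+1},\delta^{k+1}-\delta^k\rangle\le D_k\le r\langle W_r^{k+1},\delta^{k+1}-\delta^k\rangle. \tag{3.2}
$$

Divide the first inequality by $s$ and the second by $r$, and combine them:

$$
\Big(\frac1s-\frac1r\Big)D_k\ge\langle\delta^{k+1},\delta^{k+1}-\delta^k\rangle
=\frac12\Big(\|\delta^{k+1}\|^2-\|\delta^k\|^2+\|\delta^{k+1}-\delta^k\|^2\Big).
$$

Summation over $k<K$ proves (3.1). □

**Remark 3.1.** The constant in (3.1) is sharp. Take $X_0=[0,1]$, $f^0(x)=-x$, $G^0(x)=x$, $\lambda^0=0$, $K=1$ and $1\le s<r$. Then $x_r^1=1/r$ and $x_s^1=1/s$, and both sides equal $1/s-1/r$.

We turn to the dual values. The terms of the first sum below are the variables $\Phi_{r,\lambda}^k$ of [17]:

$$
U_K(r)=\sum_{k<K}\phi_r^k(\lambda_r^k),\qquad Q_K(r)=\sum_{k<K}\phi_0^k(\lambda_r^{k+1}).
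$$

**Corollary 3.1.** *For every $\lambda^0$, every $K\ge1$ and all $0<s<r$,*

$$
\min\{U_K(r)-U_K(s),\ Q_K(r)-Q_K(s)\}\ \ge\ \frac{\|\lambda_r^K-\lambda_s^K\|^2}{2(r-s)}. \tag{3.3}
$$

*Proof.* Summing the equalities in (2.1) and (2.2) gives

$$
U_K(r)=A_K(r)+\frac r2\|W_r^K\|^2,\qquad Q_K(r)=U_K(r)+\frac r2\sum_{k<K}\|\Delta_r^k\|^2. \tag{3.4}
$$

For any vectors $a$ and $b$,

$$
\frac{rs}{r-s}\|a-b\|^2+r\|a\|^2-s\|b\|^2=\frac{\|ra-sb\|^2}{r-s}.
$$

Combine (3.1) and (3.4) with this identity for $(a,b)=(W_r^K,W_s^K)$. For $Q_K$, use it also for each pair $(\Delta_r^k,\Delta_s^k)$. □

The principle is informative even without noise.

**Corollary 3.2.** *Suppose that (1.1) is feasible and $(f^k,G^k)=(f,G)$ for all $k$.*

*(a) The accumulated dual gap $\sum_{k=1}^K(f^*-\phi_0(\lambda_r^k))$ is nonincreasing in $r$. If $\lambda^0=0$, then $f^*-V_K(r)/K$ is nonnegative and nonincreasing in $r$.*

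*(b) If $\lambda^*\ge0$ satisfies $\phi_0(\lambda^*)=f^*$, then for $0<s<r$,*

$$
\sup_K\|\lambda_r^K-\lambda_s^K\|\le\sqrt{\frac{r-s}{s}}\ \|\lambda^0-\lambda^*\|.
$$

*Proof.* Taking an optimal $x$ and $d=0$ in (2.1) gives $U_K(r)\le Kf^*$. Part (a) now follows from (3.1), (3.3) and (3.4).

For (b), we have $f(x_s^{k+1})+\langle\lambda^*,\Delta_s^k\rangle\ge f^*$ for every $k$. Hence

$$
U_K(s)\ge Kf^*+\langle\lambda^0-\lambda^*,W_s^K\rangle+\frac s2\|W_s^K\|^2\ge Kf^*-\frac{\|\lambda^0-\lambda^*\|^2}{2s}.
$$

Insert both bounds in (3.3). □

**Remark 3.2.** The dual statement holds for any proximal iteration. Let $h_k$ be closed proper convex functions on a Hilbert space, and let $z_r^{k+1}=\operatorname{prox}_{rh_k}(z_r^k)$ from a common initial point. Put $e^k=z_r^k-z_s^k$ and $H_k=h_k(z_r^{k+1})-h_k(z_s^{k+1})$. The subgradient inequalities give

$$
rH_k\le\langle z_r^k-z_r^{k+1},e^{k+1}\rangle,\qquad sH_k\ge\langle z_s^k-z_s^{k+1},e^{k+1}\rangle .
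$$

Thus $(r-s)H_k\le\frac12(\|e^k\|^2-\|e^{k+1}\|^2)$, and $\sum_{k<K}h_k(z_r^{k+1})$ is nonincreasing in the step size $r$.

## 4. Stationary Noise in Different Settings

When the distribution of the models does not change, the iterates need not converge. We show that the average objective value does, and then determine how its bias depends on $r$.

### 4.1. Possibly biased noise

**Assumption 4.1.** *(A1) The convex models $(f^k,G^k)$ form a stationary ergodic sequence in $C(X_0;\mathbb R^{1+p})$. There is a constant $B$ with $|f^k|\le B$ and $\|G^k\|\le B$ on $X_0$.*

*(A2) There are $\hat x\in X_0$ and $\sigma>0$ with $\mathbb E\,G^0(\hat x)\le-2\sigma\mathbf 1$.*

No mixing rate is imposed, and individual models may be infeasible. The multipliers can be unbounded, but they are rarely large. The proof of this fact combines the usual drift estimate [13] with the construction of Loynes [11]. Write $Y_k=\|\lambda^k\|$.

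**Lemma 4.1.** *Let Assumption 4.1 hold and fix $\bar r>0$. There is a deterministic function $\kappa$, with $\kappa(R)\to0$ as $R\to\infty$, such that for every $r\le\bar r$, $\lambda^0$ and $R$,*

$$
\limsup_{K\to\infty}\frac1K\#\{k\le K:Y_k>R\}\le\kappa(R)\quad\text{and}\quad Y_K=o(K)\qquad\text{a.s.} \tag{4.1}
$$

*Proof.* Since $\lambda^k\ge0$, we have $\|\lambda^{k+1}-\lambda^k\|\le rB$. Taking $(x,d)=(\hat x,G^k(\hat x))$ in (2.1) gives

$$
Y_{k+1}^2\le Y_k^2+2r\langle\lambda^k,G^k(\hat x)\rangle+r^2B^2+4rB. \tag{4.2}
$$

Call $j$ good if $\sum_{k=j}^{j+L-1}G^k(\hat x)\le-\sigma L\mathbf 1$. Set $\eta_j=-\sigma/2$ for good $j$, and $\eta_j=B$ otherwise. By the ergodic theorem we can fix $L$ so that $\mathbb E\eta_0<0$.

For good $j$, sum (4.2) over the window and use $\|\lambda^k-\lambda^j\|\le rBL$. This yields

$$
Y_{j+L}^2\le Y_j^2-2r\sigma LY_j+rLC,\qquad C=\bar rB^2(2L+1)+4B .
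$$

If also $Y_j\ge C/\sigma$, then $Y_{j+L}^2\le Y_j^2-r\sigma LY_j$, and so $Y_{j+L}\le Y_j-r\sigma L/2$. For every $j$ we have $Y_{j+L}\le Y_j+rBL$. Therefore $Z_j=L^{-1}\sum_{k=j}^{j+L-1}Y_k$ satisfies

$$
Z_{j+1}\le\max\{Z_j+r\eta_j,\ R_0\},\qquad R_0=C/\sigma+\bar rBL .
$$

Extend the models to a two-sided stationary sequence, and let $T_K=\sup_{i\le K}\sum_{j=i}^{K-1}\eta_j$. These variables are nonnegative, a.s. finite, stationary and ergodic. Iterating the last inequality gives

$$
Z_K\le\max\Big\{Z_0+r\sum_{j<K}\eta_j,\ R_0+\bar rT_K\Big\}.
$$

The first entry tends to $-\infty$, so eventually $Y_K\le R_0+\bar rBL+\bar rT_K$. The ergodic theorem gives the first claim with $\kappa(R)=\mathbb P(R_0+\bar rBL+\bar rT_0>R)$.

Suppose that $Y_K\ge\varepsilon K$ infinitely often. Since the increments are bounded, the upper frequency in (4.1) would have a positive lower bound independent of $R$. This contradiction proves the second claim. □

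Two numbers describe the extreme penalties. The first is

$$
w=\sup_{\lambda\ge0}\mathbb E\,\phi_0^0(\lambda).
$$

By (A2), Lagrangian duality and the interchange of minimization and expectation [16, Theorem 14.60], this is the value of the wait-and-see relaxation

$$
\inf\{\mathbb Ef^0(\mathbf x):\ \mathbb EG^0(\mathbf x)\le0\},
$$

in which $\mathbf x\in X_0$ may depend on the model. The second is $\mathbb Em^0$, where $m^k$ is the optimal value of (1.2). For sample averages with exact constraints, $\mathbb Em^0$ is the lower bound studied in [12].

**Theorem 4.1.** *Under Assumption 4.1 there is a deterministic function $v$ such that, for every $r>0$ and $\lambda^0$, almost surely*

$$
\lim_{K\to\infty}\frac{V_K(r)}K=v(r),\qquad\limsup_{K\to\infty}\frac1K\sum_{k<K}G^k(x_r^{k+1})\le0 .
$$

*Moreover:*

*(a) $v$ is continuous and nondecreasing on $(0,\infty)$.*

*(b) $v(r)\to w$ as $r\downarrow0$.*

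*(c) If (1.2) is a.s. feasible, then $v(r)\to\mathbb Em^0$ as $r\to\infty$.*

*Proof.* The constraint statement follows from $G^k(x^{k+1})\le\Delta^k$ and $W^K=o(K)$.

To prove that the limit exists, fix $L$ and $R$. For each $j$, restart the method at time $j$ from the zero multiplier. Let $V_{j,L}$ be the sum of the first $L$ objective values of the restarted run. By Proposition 2.1, it is a fixed measurable function of the models $j,\dots,j+L-1$.

Mark the restarted run by a tilde and suppose that $Y_j\le R$. By (2.4),

$$
\|\lambda^k-\tilde\lambda^k\|\le R\quad(k\ge j),\qquad\sum_{k\ge j}\|\Delta^k-\tilde\Delta^k\|^2\le R^2/r^2 .
$$

If also $Y_{k+1}\le R$, then (2.3) bounds the difference of the two objective values at step $k$ by $2R\|\Delta^k-\tilde\Delta^k\|$. At every step this difference is at most $2B$. Hence, for all $j$,

$$
\Big|\sum_{k=j}^{j+L-1}f^k(x^{k+1})-V_{j,L}\Big|\le\frac{2R^2\sqrt L}{r}+2B\sum_{k=j}^{j+L-1}\big(1_{\{Y_j>R\}}+1_{\{Y_{k+1}>R\}}\big).
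$$

Divide by $L$ and average over $j<K$. The ergodic theorem and Lemma 4.1 give

$$
\limsup_{K\to\infty}\Big|\frac{V_K(r)}K-\frac{\mathbb EV_{0,L}}L\Big|\le\frac{2R^2}{r\sqrt L}+4B\kappa(R)\quad\text{a.s.}
$$

Let $L\to\infty$ and then $R\to\infty$. The limit exists and equals $\lim_L\mathbb EV_{0,L}/L$, which does not depend on $\lambda^0$. We take $\lambda^0=0$ from now on.

(a) Monotonicity follows from Theorem 3.1. For $s<r\le\bar r$, (3.1) also gives

$$
\sum_{k<K}\|\Delta_r^k-\Delta_s^k\|^2\le4BK\Big(\frac1s-\frac1r\Big).
$$

Use the upper bound in (3.2) when $\|\lambda_r^{k+1}\|\le R$, and $D_k\le2B$ otherwise. Then

$$
0\le v(r)-v(s)\le2R\sqrt{B(1/s-1/r)}+2B\kappa(R).
$$

Since $R$ is arbitrary, $v$ is continuous.

(b) For $z\ge0$ we have $f^k(x^{k+1})+\langle z,\Delta^k\rangle\ge\phi_0^k(z)$. Averaging gives $v(r)\ge w$. Note also that $|w|\le B$.

For the upper bound, let $r\le\bar r=1$. Choose a nonincreasing Lipschitz function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,R^2]$ and $0$ on $[4R^2,\infty)$. By (2.1), $\phi_r^k(\lambda^k)\le\phi_0^k(\lambda^k)+rB^2/2$, so

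$$
Y_{k+1}^2-Y_k^2\le2r\big(\phi_0^k(\lambda^k)-f^k(x^{k+1})\big)+r^2B^2 .
$$

The function $u\mapsto\int_0^u\chi$ is concave and nonnegative, and $Y_0=0$. Thus $\sum_{k<K}\chi(Y_k^2)(Y_{k+1}^2-Y_k^2)\ge0$. With $b^k(\lambda)=\chi(\|\lambda\|^2)(\phi_0^k(\lambda)-w)$, we obtain

$$
\sum_{k<K}\chi(Y_k^2)\big(f^k(x^{k+1})-w\big)\le\sum_{k<K}b^k(\lambda^k)+\frac{KrB^2}2. \tag{4.3}
$$

The functions $b^k$ on $\mathbb R_+^p$ are uniformly bounded and have a common Lipschitz constant $C_R$. They vanish for $\|\lambda\|\ge2R$ and satisfy $\mathbb Eb^k(\lambda)\le0$. The ergodic theorem, applied on a finite net, shows that

$$
\varepsilon_L:=\mathbb E\sup_{\lambda\ge0}\frac1L\sum_{k<L}b^k(\lambda)\longrightarrow0\qquad(L\to\infty).
$$

The multiplier moves by at most $rBL$ in a window of length $L$. Averaging over such windows in (4.3) gives

$$
v(r)-w\le2B\kappa(R)+\varepsilon_L+C_RrBL+rB^2/2 .
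$$

Let $r\downarrow0$, then $L\to\infty$, and then $R\to\infty$.

(c) Weak duality and (3.4) give

$$
V_K(r)+\frac r2\sum_{k<K}\|\Delta^k\|^2\le Q_K(r)\le\sum_{k<K}m^k .
$$

Thus $v(r)\le\mathbb Em^0$ and $\sum_{k<K}\|\Delta^k\|^2\le4BK/r$.

Let $m^k(\varepsilon)$ be the optimal value of (1.2) with right-hand side $\varepsilon\mathbf 1$. We have $f^k(x^{k+1})\ge m^k(\varepsilon)$ unless $\|\Delta^k\|>\varepsilon$, which happens for at most $4BK/(r\varepsilon^2)$ indices $k<K$. Therefore

$$
v(r)\ge\mathbb Em^0(\varepsilon)-\frac{8B^2}{r\varepsilon^2}.
$$

By compactness, $m^0(\varepsilon)\uparrow m^0$ as $\varepsilon\downarrow0$. Let $r\to\infty$ and then $\varepsilon\downarrow0$. □

### 4.2. Unbiased noise

Suppose now that $\mathbb Ef^0=f$ and $\mathbb EG^0=G$ on $X_0$, as for sample averages of a fixed size. Then (A2) is Slater's condition for (1.1). Also $w\le f^*$, because $\mathbb E\phi_0^0\le\phi_0$. We call $v(r)-f^*$ the bias of the method.

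**Corollary 4.1.** *Let Assumption 4.1 hold with unbiased models.*

*(a) If the constraints are exact, the bias is nonpositive and its absolute value is nonincreasing in $r$.*

*(b) If $f^k=f$ and $G^k=G+\nu^k$ with random vectors $\nu^k$, the bias is nonnegative, is nondecreasing in $r$, and tends to zero as $r\downarrow0$.*

*(c) If the models are a.s. feasible and $w<f^*<\mathbb Em^0$, the bias vanishes on a nonempty compact interval of penalties, possibly a single point. It is negative below this interval and positive above it.*

*Proof.* In case (a), $m^0\le f^0(x^*)$ for an optimal solution $x^*$ of (1.1), so $v(r)\le\mathbb Em^0\le f^*$. In case (b), $\phi_0^k(\lambda)=\phi_0(\lambda)+\langle\lambda,\nu^k\rangle$, so $w=f^*$ by strong duality. All remaining statements follow from Theorem 4.1. □

In case (b), $v(r)$ is the long-run average of the true objective values $f(x^k)$. Any loss of accuracy that a larger penalty causes there is present in exact arithmetic.

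**Example 4.1.** Let $X_0=[-1,1]$, $F(x,\xi)=x^2/2-(1+\xi_1)x$ and $G_1(x,\xi)=x-\xi_2$. The variables $\xi_1,\xi_2$ are independent and centered, with $|\xi_i|\le1/4$ and variances $\sigma_i^2>0$. Here $f^*=0$.

Start from $\lambda^0=1$ and use independent batches of size $N$, with means $\bar\xi^k$. By induction, $|\lambda^k-1|\le1/2$ and

$$
\lambda^{k+1}-1=\frac{\lambda^k-1+r(\bar\xi_1^k-\bar\xi_2^k)}{1+r},\qquad x^{k+1}=1+\bar\xi_1^k-\lambda^{k+1}.
$$

Thus $f^k(x^{k+1})=\frac12(\lambda^{k+1})^2-\frac12(1+\bar\xi_1^k)^2$. The variance of $\lambda^k$ tends to $r(\sigma_1^2+\sigma_2^2)/(N(2+r))$, so

$$
v(r)=\frac{r\sigma_2^2-2\sigma_1^2}{2N(2+r)}.
$$

The penalty $r=2\sigma_1^2/\sigma_2^2$ removes the bias for every sample size.

## 5. Limits of the Comparison Principle

### 5.1. Other penalty functions

Let $P:\mathbb R^p\to\mathbb R$ be of class $C^3$, with positive definite Hessian everywhere. It generates the multiplier method

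$$
x^{k+1}\in\operatorname*{argmin}_{x\in X_0}\Big\{f^k(x)+\frac1rP\big(\theta^k+rG^k(x)\big)\Big\},\qquad
\theta^{k+1}=\theta^k+rG^k(x^{k+1}), \tag{5.1}
$$

with multipliers $\lambda^k=\nabla P(\theta^k)$. This is a Bregman method of multipliers [5].

We assume that $f^k$ is convex, and that either $G^k$ is affine (equality constraints), or $G^k$ is convex and $\nabla P\ge0$ (inequality constraints). A quadratic $P$ gives the classical method for equalities, and $P(\theta)=\sum_ie^{\theta_i}$ gives the exponential method [1]. In this subsection $X_0$ may be unbounded, provided that the minimizers exist. We define $V_K$ and $A_K$ as before, with $W^K=\sum_{k<K}G^k(x^{k+1})$.

**Theorem 5.1.** *Let $0<s<r$, and run (5.1) with both penalties on the same models from the same $\theta^0$.*

*(a) If $p=1$ or $P$ is quadratic, then $A_K(r)\ge A_K(s)$ for all models and all $K$.*

*(b) If $p\ge2$ and $P$ is not quadratic, there is an i.i.d. sequence of affine models on $X_0=\mathbb R^p\times[0,1]$, taking only two values, for which almost surely $W_r^K/K\to0$, $W_s^K/K\to0$ and*

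$$
\limsup_{K\to\infty}\frac{V_K(r)-V_K(s)}K<0 .
$$

*In particular, the conclusion of (a) fails for these models.*

*Proof.* (a) The argument for (2.2) shows that $x^{k+1}$ minimizes $f^k+\langle\lambda^{k+1},G^k\rangle$. Put

$$
c=\frac{rs}{r-s},\qquad\zeta^k=\frac{r\theta_s^k-s\theta_r^k}{r-s},\qquad u^k=\zeta^{k+1}-\zeta^k .
$$

Then $\zeta^0=\theta^0$ and $u^k=c\,(G^k(x_s^{k+1})-G^k(x_r^{k+1}))$. The exchange inequalities become

$$
\langle\lambda_s^{k+1},u^k\rangle\le c\big(f^k(x_r^{k+1})-f^k(x_s^{k+1})\big)\le\langle\lambda_r^{k+1},u^k\rangle. \tag{5.2}
$$

The point $\theta_s^{k+1}=\frac sr\theta_r^{k+1}+(1-\frac sr)\zeta^{k+1}$ lies on the segment from $\zeta^{k+1}$ to $\theta_r^{k+1}$. If $p=1$ or $P$ is quadratic, it follows that $\lambda_s^{k+1}-\nabla P(\zeta^{k+1})$ is a nonnegative multiple of $\lambda_r^{k+1}-\lambda_s^{k+1}$. By (5.2) and convexity,

$$
\langle\lambda_s^{k+1},u^k\rangle\ge\langle\nabla P(\zeta^{k+1}),u^k\rangle\ge P(\zeta^{k+1})-P(\zeta^k).
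$$

Summing the first inequality of (5.2) now gives

$$
c\,\big(A_K(r)-A_K(s)\big)\ge P(\zeta^K)-P(\theta^0)-\langle\nabla P(\theta^0),\zeta^K-\theta^0\rangle\ge0 .
$$

(b) Choose a point $\theta_*$ at which the third derivative $T$ of $P$ is nonzero. Let $H=\nabla^2P(\theta_*)$ and $\lambda_*=\nabla P(\theta_*)$.

The cubic form $T[d,d,d]$ is odd and nonzero, so it is not constant on the ellipsoid $\langle d,Hd\rangle=1$. This ellipsoid is connected because $p\ge2$. At one of its points $d_0$, the vector $T[d_0,d_0,\cdot]$ is therefore not parallel to $Hd_0$. For $d=\tau d_0$ and $\rho\in\{s,r\}$,

$$
a_\rho:=\nabla P(\theta_*+\rho d)-\lambda_*=\rho\tau Hd_0+\tfrac12\rho^2\tau^2\,T[d_0,d_0,\cdot]+o(\tau^2).
$$

Hence $a_s$ and $a_r$ are linearly independent for small $\tau>0$. Fix such a $\tau$, and choose $u$ with $\langle a_s,u\rangle=-2$ and $\langle a_r,u\rangle=0$.

In the variables $(y,t)\in\mathbb R^p\times[0,1]$, use the two models

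$$
\begin{aligned}
&\text{(I), with probability }2/3: &&G^k=y, &&f^k=-\langle\lambda_*,G^k\rangle,\\
&\text{(II), with probability }1/3: &&G^k=d+\varepsilon(1-t)u, &&f^k=-\langle\lambda_*,G^k\rangle-\varepsilon t .
\end{aligned}
$$

Model (I) sets $\theta^{k+1}=\theta_*$ for either penalty. Under model (II) the constraint values are bounded, and the number of steps since the last model (I) is a.s. $o(K)$. Thus $W^K=o(K)$ in both runs.

Suppose that (II) follows (I). The derivative in $t$ of the subproblem with penalty $\rho$ is

$$
-\varepsilon\big(1+\langle a_\rho,u\rangle+O(\varepsilon)\big),
$$

uniformly on $[0,1]$. For small $\varepsilon>0$, the run with penalty $r$ selects $t=1$ and the run with penalty $s$ selects $t=0$.

The quantity $f^k+\langle\lambda_*,G^k\rangle$ equals $0$ under (I) and $-\varepsilon t$ under (II). Its value in the $r$-run minus its value in the $s$-run is therefore $-\varepsilon$ when (II) follows (I), and at most $\varepsilon$ when (II) follows (II). These two patterns have frequencies $2/9$ and $1/9$. Since $W^K=o(K)$ in both runs, the upper limit in (b) is at most $-\varepsilon/9$. □

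### 5.2. Three counterexamples

Each example can be checked from the first-order conditions of its one-variable subproblems.

**Example 5.1 (the last iterate).** Let $X_0=[0,1]$, $f=0$, $G(x)=(4x-1,-4-4x)$ and $\lambda^0=(0,12)$, with exact models. For $1\le r\le12/11$, SALM gives

$$
x^1=1,\quad\lambda^1=(3r,12-8r),\qquad x^2=0,\quad\lambda^2=(2r,0).
$$

Thus $\phi_0(\lambda^2)=-2r$ decreases with $r$. The sum in Corollary 3.1 cannot be replaced by its last term, even for a fixed linear program.

**Example 5.2 (constraint violation).** Let $X_0=[0,1]$, $\lambda^0=4$ and $1\le r\le2$. Use the models $(0,-2)$, $(-3x,1+x)$ and $(-4x,x)$ cyclically. The multipliers run through $4$, $4-2r$, $3$, $4$, and the last two steps of each cycle select $x=1-1/r$ and $x=1/r$.

The objective values over one cycle sum to $-3-1/r$. The squared violations sum to $(2-1/r)^2+1/r^2$. Both increase with $r$. In contrast to a one-step penalty method, the higher objective value need not bring better feasibility.

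**Example 5.3 (the explicit update).** Replace the subproblem of Algorithm 1.1 by the minimization of $f^k+\langle\lambda^k,G^k\rangle$, as in [13]. Take $X_0=[-1,1]$, $f(x)=|x|-10x$, $G(x)=x$ and $\lambda^0=0$, with exact models.

For $r=4$ the multipliers are $0,4,8,12,8,12,\dots$, and the average objective value tends to $1$. For $r=5$ they are $0,5,10,10,\dots$, and it tends to $0$. The principle thus depends on the augmented subproblem.

## 6. Conclusion

For convex models and exact subproblem solutions, runs of SALM on the same data are ordered by the penalty parameter. The accumulated dual values are nondecreasing in $r$ on every sample path, and so is the accumulated model objective when $\lambda^0=0$.

Under Assumption 4.1, this order yields a continuous monotone curve of long-run values. The curve starts at the wait-and-see value and, for feasible models, ends at their expected optimal value. With several constraints, the order fails for every nonquadratic method of the form (5.1). We leave open whether the long-run average converges when (A2) is weakened to feasibility in the mean.
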